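\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{\textbf{A Short Convergence Proof for the cuRegOT Solver of
Entropic-Regularized Optimal Transport}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic-regularized optimal transport (OT) is a standard way to compare
distributions, and Newton-type methods with sparsified Hessians can solve it to
high accuracy. One such solver, cuRegOT, runs the sparse-plus-low-rank
quasi-Newton method with recycled sparsity patterns and occasional Sinkhorn
steps, and is known to converge globally at a linear rate. The existing proof
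imports two spectral theorems, one for the sparsified Hessian and one for its
rank-two correction. We show that neither is needed. Once the direction of the
previous step is treated as a variable of its own, the quasi-Newton matrices are
values of continuous positive definite functions on a compact set, and a
standard line search estimate finishes the argument. The proof is
self-contained and allows every sparsity pattern. A short optional supplement
gives a formula for the contraction factor that improves on the known one.
\end{abstract}

\section{Introduction}

Optimal transport (OT) measures the discrepancy between two distributions by the
cheapest way of moving one onto the other, and is used throughout machine
learning \citep{peyre2019}. Large discrete instances are usually solved with the
entropic regularization of \citet{cuturi2013}. Given a cost matrix
$M\in\mathbb{R}^{n\times m}$, probability vectors $a\in\mathbb{R}^n$ and
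$b\in\mathbb{R}^m$ with positive entries, and $\eta>0$, the dual of the
regularized problem is to minimize
\begin{equation}
f(x)=\eta\sum_{i=1}^n\sum_{j=1}^m T_{ij}-\alpha^Ta-\beta^Tb,
\qquad T_{ij}=\exp\{(\alpha_i+\beta_j-M_{ij})/\eta\}.
\label{eq:dual}
\end{equation}
Here we normalize $\beta_m=0$, so the unknown is
$x=(\alpha,\beta_1,\ldots,\beta_{m-1})\in\mathbb{R}^{n+m-1}$.

The Sinkhorn algorithm minimizes (\ref{eq:dual}) over $\alpha$ and $\beta$ in
turn, which can be slow for small $\eta$. The sparse-plus-low-rank method (SPLR,
\citealp{wang2025}) takes quasi-Newton steps instead, using a sparsified Hessian
with a rank-two correction. The cuRegOT solver of \citet{qiu2026} adapts SPLR to
GPUs. It keeps each sparsity pattern for several iterations, and it periodically
moves to a Sinkhorn iterate if that point is at least as good. Theorems 5.1 and
5.2 of \citet{qiu2026} state that the gradients tend to zero and that the
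optimality gap shrinks by a fixed factor in every iteration.

The proof given there rests on two eigenvalue estimates from \citet{wang2025}.
This article proves both theorems without them. Specifically, we (1) replace the
two estimates by a single compactness argument, which only asks that the
matrices involved be positive definite; (2) remove the assumption that the
sparsity pattern contains a full row and a full column; and (3) show separately
that the same identities yield a better explicit contraction factor. The
complete convergence proof is in Appendices \ref{app:positive}--\ref{app:linear},
and uses only calculus and elementary linear algebra.

\section{Related Work}

\paragraph{Newton-type OT solvers}
\citet[Lemma 2.1]{brauer2017} write the quadratic form of the full Hessian as a
sum of squares, and our identity (\ref{eq:squares}) is the sparsified version of
theirs. Hessian sparsification is used by \citet{tang2024a}, and
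\citet{tang2024b} design a scheme that is guaranteed to avoid singular systems.
\citet{pan2026} bound the spectrum of a sparsified semi-dual Hessian in which
one row of the plan is kept intact. The closest works to ours are
\citet{wang2025} and \citet{qiu2026}. From the latter we keep the observation
that a one-step decrease, uniform in the previous iterate, is enough to handle
the inserted Sinkhorn points.

\paragraph{Quasi-Newton methods}
The SPLR matrix is one BFGS update of a sparse matrix, so SPLR is a
limited-memory method with a structured initial matrix; see \citet{mannel2023}
for related methods. The usual bounds on limited-memory matrices come from
traces and determinants \citep{liu1989}. The averaged Hessian, the positive
definiteness of the BFGS update, and the lower bound on Wolfe step sizes are
textbook material \citep[Chapters 3 and 6]{nocedal2006}, and the passage from
sufficient decrease to a linear rate goes back to \citet{polyak1963}. We write
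the update as a function of two matrices and a direction, as
\citet{rodomanov2022} do. The lower bound on this function in the optional
Appendix \ref{app:explicit} is a case of their Lemma 2.1, which originates with
\citet{fletcher1970}. We prove each of these facts where it is used. Our
contribution is the shorter route through them.

\section{Motivation and Preliminaries}

\subsection{The SPLR Algorithm}

A \emph{sparsification scheme} is any set
$\Omega\subseteq\{1,\ldots,n\}\times\{1,\ldots,m-1\}$. Let $T_{-m}$ consist of
the first $m-1$ columns of $T$, and let $T^\Omega_{-m}$ be this matrix with the
entries outside $\Omega$ set to zero. The sparsified Hessian is
\[
H_\Omega(x)=\eta^{-1}
\begin{bmatrix}
\mathbf{diag}(T\mathbf{1}_m) & T^\Omega_{-m}\\
(T^\Omega_{-m})^T & \mathbf{diag}(T_{-m}^T\mathbf{1}_n)
\end{bmatrix}.
\]
The largest scheme gives the true Hessian $H(x)=\nabla^2f(x)$. Algorithm
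\ref{alg:splr} describes one SPLR step, whose length is chosen to satisfy the
Wolfe conditions
\begin{equation}
f(x+\gamma d)\le f(x)+c_1\gamma g^Td,
\qquad
\nabla f(x+\gamma d)^Td\ge c_2g^Td.
\label{eq:wolfe}
\end{equation}
The constants $0<c_1<c_2<1$ and $\tau_{\max}>0$ are fixed throughout. We write
$X\preceq Y$ when $Y-X$ is positive semidefinite.

\begin{algorithm}[h]
\caption{\label{alg:splr}One step of SPLR, in the form used by \citet{qiu2026}.}
\begin{algorithmic}[1]
\REQUIRE Previous point $x^-$, current point $x$, scheme $\Omega$
\STATE $g=\nabla f(x)$, \ $s=x-x^-$, \ $y=g-\nabla f(x^-)$
\STATE $A=H_\Omega(x)+\tau I$, where $\tau=\min\{\tau_{\max},\Vert g\Vert\}$
\STATE $B=A-\dfrac{Ass^TA}{s^TAs}+\dfrac{yy^T}{y^Ts}$ if
       $y^Ts>10^{-6}\Vert y\Vert^2$, and $B=A$ otherwise
\STATE $d=-B^{-1}g$
\RETURN $x^+=x+\gamma d$, where $\gamma>0$ satisfies (\ref{eq:wolfe})
\end{algorithmic}
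\end{algorithm}

Fix a starting point $x_0$ and put $\mathsf{L}=\{x:f(x)\le f(x_0)\}$. For the
first step, the previous point $x_{-1}$ may be any point of $\mathsf{L}$; the
choice $x_{-1}=x_0$ gives $B=A$. A point $x_{-1}\notin\mathsf{L}$ is covered as
well, by using $f(x_{-1})$ as the level in the definition of $\mathsf{L}$.

\subsection{Challenges in the Convergence Proof}
\label{subsec:challenges}

The main task is to keep the eigenvalues of $B$ away from zero and infinity. The
shift $\tau I$ gives no uniform lower bound, since it vanishes with the
gradient. Suppose that $\mu I\preceq H(x)\preceq LI$ on $\mathsf{L}$, and that
$\Omega$ contains the first row and the first column. \citet{qiu2026} then
invokes Corollary 3.4 and Theorem 5.1 of \citet{wang2025}, in the following
forms:
\begin{enumerate}
\item \textbf{Sparse term}: all eigenvalues of $H_\Omega$ lie in
$[\lambda_{\min}(H),\lambda_{\max}(H)]$.
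\item \textbf{Rank-two term}: all eigenvalues of $B$ lie in
$[\mu/(2+3L/\mu),\ 2L+\tau_{\max}]$.
\end{enumerate}
The constants $\mu$ and $L$ themselves come from the compactness of
$\mathsf{L}$, which suggests applying compactness to $B$ directly. The obstacle
is that the rank-two term has the form $0/0$ at $x^-=x$, and in general has no
limit there. This is exactly where consecutive iterates accumulate.

\section{Method: A Compactness Argument}

\subsection{Overview}

Two observations remove the obstacle:
\begin{itemize}
\item The quadratic form of every $H_\Omega$ is a sum of squares. There are only
finitely many schemes, so $H_\Omega$ never has to be compared with $H$.
\item The rank-two term is singular at $x^-=x$ only through the direction
$s/\Vert s\Vert$. Letting this direction range freely over the unit sphere
restores continuity and keeps the parameter set compact.
\end{itemize}

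\subsection{Positivity of the Sparse Term}

Write $z\in\mathbb{R}^{n+m-1}$ as $z=(p,q_1,\ldots,q_{m-1})$ with
$p\in\mathbb{R}^n$, and put $q_m=0$. The diagonal blocks of $\eta H_\Omega$
contribute $\sum_{i,j}T_{ij}(p_i^2+q_j^2)$ to the quadratic form, and the other
two blocks contribute $2\sum_{(i,j)\in\Omega}T_{ij}p_iq_j$. Hence
\begin{equation}
\eta\,z^TH_\Omega z
=\sum_{(i,j)\in\Omega}T_{ij}(p_i+q_j)^2
+\sum_{(i,j)\notin\Omega}T_{ij}(p_i^2+q_j^2),
\label{eq:squares}
\end{equation}
where $(i,j)$ runs over $\{1,\ldots,n\}\times\{1,\ldots,m\}$. The next lemma
contains everything that the convergence proof needs to know about OT.

\begin{lem}
\label{lem:positive}
The matrix $H_\Omega(x)$ is positive definite for all $x$ and all $\Omega$. In
particular, $H(x)$ is positive definite and $f$ is convex. The set $\mathsf{L}$
is compact, so $f$ attains its minimum $f^*$ at a point $x^*\in\mathsf{L}$.
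\end{lem}

\subsection{The Step Direction as a Free Variable}

The averaged Hessian $G(x,x')=\int_0^1H(x'+t(x-x'))\,dt$ is positive definite,
is continuous in $(x,x')$, and satisfies
\begin{equation}
\nabla f(x)-\nabla f(x')=G(x,x')(x-x').
\label{eq:secant}
\end{equation}
We use (\ref{eq:secant}) three times, pairing the current point with the
previous point, the next point, and the minimizer. For positive definite
matrices $A,G$ and a vector $e\ne0$, define
\[
\Phi(A,G,e)=A-\frac{Aee^TA}{e^TAe}+\frac{Gee^TG}{e^TGe}.
\]
Rescaling $e$ does not change $\Phi$. Whenever Algorithm \ref{alg:splr} applies
the rank-two correction, we have $s\ne0$ and $y=G(x,x^-)s$, so that
\begin{equation}
B=\Phi\bigl(A,\,G(x,x^-),\,s/\Vert s\Vert\bigr).
\label{eq:B}
\end{equation}
Replacing $s/\Vert s\Vert$ by an arbitrary unit vector leads to the following
bounds.

\begin{lem}
\label{lem:compact}
There are constants $0<\mu\le L$ and $0<m_B\le M_B$, depending only on $f$,
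$\mathsf{L}$, and $\tau_{\max}$, such that for all $x,x^-\in\mathsf{L}$ and all
$\Omega$,
\[
\mu I\preceq G(x,x^-)\preceq LI,
\qquad
m_BI\preceq B\preceq M_BI.
\]
\end{lem}

\section{Theoretical Analysis}

\subsection{Convergence of the Algorithm}

We now state the two convergence theorems. All proofs are in Appendix
\ref{app:details}.

\begin{thm}
\label{thm:global}
For each $k\ge1$, let $x^q_k$ be an output of Algorithm \ref{alg:splr} for
$(x^-,x)=(x_{k-2},x_{k-1})$ and an arbitrary scheme $\Omega_k$, and let $x_k$ be
any point with $f(x_k)\le f(x^q_k)$. Then $\Vert\nabla f(x_k)\Vert\to0$ as
$k\to\infty$.
\end{thm}

\begin{thm}
\label{thm:linear}
Every sequence as in Theorem \ref{thm:global} satisfies
\[
f(x_k)-f^*\le r\,[f(x_{k-1})-f^*]\qquad\text{for all }k\ge1,
\]
where, with the constants of Lemma \ref{lem:compact},
\begin{equation}
r=1-c_1(1-c_2)\,\frac{\mu}{L}\,\frac{m_B}{M_B}\in(0,1).
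\label{eq:rate}
\end{equation}
\end{thm}

In cuRegOT, $x_k$ is the better of $x^q_k$ and a candidate $x^s_k$ when $k$ is a
multiple of a period $S$, and $x_k=x^q_k$ for all other $k$. Thus
$f(x_k)\le f(x^q_k)$ whatever the candidates are, and Theorems 5.1 and 5.2 of
\citet{qiu2026} follow. Apart from the fixed constants of the algorithm, $r$
depends only on $(M,a,b,\eta,x_0)$, as it does there. The schemes may be
recycled, chosen purely by the size of the entries of $T$, or even empty.

\subsection{An Explicit Contraction Factor}

\citet[Appendix B.3]{qiu2026} also expresses $r$ through bounds on the true
Hessian. The next result provides such an expression. It plays no part in the
proofs of the two theorems above.

\begin{thm}
\label{thm:explicit}
Suppose that $\mu I\preceq H(x)\preceq LI$ on $\mathsf{L}$, with $\mu>0$. Then
Lemma \ref{lem:compact} holds with these $\mu$ and $L$, and with $m_B=\mu^2/L$
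and $M_B=2L+\tau_{\max}$. Consequently, Theorem \ref{thm:linear} holds with
\[
r=1-\frac{c_1(1-c_2)\mu^3}{L^2(2L+\tau_{\max})}.
\]
\end{thm}

For the same $\mu$ and $L$, the factor in \citet{qiu2026} is
\[
r_0=1-\frac{2c_1(1-c_2)\mu^3}{L(2+3L/\mu)^2(2L+\tau_{\max})^2},
\]
so that $1-r>(2+3L/\mu)^2(1-r_0)$.

\section{Conclusion}

We have proved the global and linear convergence of cuRegOT from the positive
definiteness of its matrices and one compactness argument. The line search step
is the classical one, and the saving lies in dropping the two spectral theorems
that preceded it. The restriction on the sparsity pattern disappears with them.
Like the earlier rate, ours is a worst case over all admissible schemes, so it
does not explain why a well-chosen scheme is faster in practice. A rate that
reflects the quality of the scheme is a natural subject for future work.

\begin{thebibliography}{99}

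\bibitem[Brauer et~al.(2017)]{brauer2017}
Brauer, C., Clason, C., Lorenz, D., and Wirth, B. (2017).
A Sinkhorn--Newton method for entropic optimal transport.
arXiv:1710.06635.

\bibitem[Cuturi(2013)]{cuturi2013}
Cuturi, M. (2013).
Sinkhorn distances: Lightspeed computation of optimal transport.
In \emph{Advances in Neural Information Processing Systems}, volume 26.

\bibitem[Fletcher(1970)]{fletcher1970}
Fletcher, R. (1970).
A new approach to variable metric algorithms.
\emph{The Computer Journal}, 13(3):317--322.

\bibitem[Liu and Nocedal(1989)]{liu1989}
Liu, D.~C. and Nocedal, J. (1989).
On the limited memory BFGS method for large scale optimization.
\emph{Mathematical Programming}, 45:503--528.

\bibitem[Mannel et~al.(2023)]{mannel2023}
Mannel, F., Aggrawal, H.~O., and Modersitzki, J. (2023).
A structured L-BFGS method and its application to inverse problems.
arXiv:2310.07296.

\bibitem[Nocedal and Wright(2006)]{nocedal2006}
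Nocedal, J. and Wright, S.~J. (2006).
\emph{Numerical Optimization}. Springer, second edition.

\bibitem[Pan et~al.(2026)]{pan2026}
Pan, J., Li, J., Dai, S., and Yan, M. (2026).
Inexact Bregman sparse Newton method for efficient optimal transport.
arXiv:2603.07156.

\bibitem[Peyr\'e and Cuturi(2019)]{peyre2019}
Peyr\'e, G. and Cuturi, M. (2019).
Computational optimal transport.
\emph{Foundations and Trends in Machine Learning}, 11(5--6):355--607.

\bibitem[Polyak(1963)]{polyak1963}
Polyak, B.~T. (1963).
Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878.

\bibitem[Qiu(2026)]{qiu2026}
Qiu, Y. (2026).
cuRegOT: A GPU-accelerated solver for entropic-regularized optimal transport.
arXiv:2605.08793.

\bibitem[Rodomanov and Nesterov(2022)]{rodomanov2022}
Rodomanov, A. and Nesterov, Y. (2022).
Rates of superlinear convergence for classical quasi-Newton methods.
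\emph{Mathematical Programming}, 194:159--190.

\bibitem[Tang et~al.(2024)]{tang2024a}
Tang, X., Shavlovsky, M., Rahmanian, H., Tardini, E., Thekumparampil, K.~K.,
Xiao, T., and Ying, L. (2024).
Accelerating Sinkhorn algorithm with sparse Newton iterations.
In \emph{International Conference on Learning Representations}.

\bibitem[Tang and Qiu(2024)]{tang2024b}
Tang, Z. and Qiu, Y. (2024).
Safe and sparse Newton method for entropic-regularized optimal transport.
In \emph{Advances in Neural Information Processing Systems}, volume 37.

\bibitem[Wang and Qiu(2025)]{wang2025}
Wang, C. and Qiu, Y. (2025).
The sparse-plus-low-rank quasi-Newton method for entropic-regularized optimal
transport.
In \emph{Proceedings of the 42nd International Conference on Machine Learning},
PMLR 267:64202--64221.

\end{thebibliography}

\appendix

\section{Theoretical Analysis Details}
\label{app:details}

\subsection{Proof of Lemma \ref{lem:positive}}
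\label{app:positive}

All $T_{ij}$ are positive, so (\ref{eq:squares}) is nonnegative, and it can
vanish only if $p_i+q_j=0$ for every $(i,j)$. Taking $j=m$ gives $p=0$, and then
$q=0$.

Since $a$ and $b$ each sum to one,
\[
f(x)=\sum_{i,j}\varphi_{ij}(\alpha_i+\beta_j),
\qquad
\varphi_{ij}(t)=\eta\exp\{(t-M_{ij})/\eta\}-a_ib_jt.
\]
Each $\varphi_{ij}$ is bounded below and tends to $+\infty$ as $|t|\to\infty$,
because $a_ib_j>0$. Thus every $\alpha_i+\beta_j$ is bounded on $\mathsf{L}$.
Taking $j=m$ bounds $\alpha$, and then $\beta$. Being closed, $\mathsf{L}$ is
compact. \qed

\subsection{Proof of Lemma \ref{lem:compact}}
\label{app:compact}

For positive definite $A,G$ and $e\ne0$, minimizing a quadratic in $t$ gives
\begin{equation}
z^T\Phi(A,G,e)z=\min_{t\in\mathbb{R}}\,(z-te)^TA(z-te)+\frac{(e^TGz)^2}{e^TGe}.
\label{eq:form}
\end{equation}
The first term is positive unless $z=te$ for some $t$, in which case the second
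equals $t^2e^TGe$. Hence $\Phi(A,G,e)$ is positive definite.

Now let $(x,x^-,\tau,e)$ range over the compact set
$\mathsf{L}\times\mathsf{L}\times[0,\tau_{\max}]\times\{e:\Vert e\Vert=1\}$.
For each of the finitely many $\Omega$, the three matrices
\[
A=H_\Omega(x)+\tau I,\qquad G=G(x,x^-),\qquad \Phi(A,G,e)
\]
are continuous and positive definite on this set. Their eigenvalues therefore
have a positive minimum and a finite maximum. By (\ref{eq:B}), the matrix $B$ is
always a value of the first or the third. \qed

\subsection{Proof of Theorem \ref{thm:global}}
\label{app:global}

Consider one step from $x,x^-\in\mathsf{L}$ with $g\ne0$, and put
\[
\delta=-g^Td=d^TBd=g^TB^{-1}g>0.
\]
The first Wolfe condition\footnote{A Wolfe step exists: the function
$\gamma\mapsto f(x+\gamma d)+c_1\gamma\delta$ has negative slope at $0$ and
tends to $+\infty$, so it has a minimizer on $(0,\infty)$, and this minimizer
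satisfies (\ref{eq:wolfe}).} gives $x^+\in\mathsf{L}$. The second, together with
(\ref{eq:secant}) and Lemma \ref{lem:compact}, gives
\[
(1-c_2)\delta\le[\nabla f(x^+)-g]^Td=\gamma\,d^TG(x^+,x)d
\le\gamma\,\frac{L}{m_B}\,\delta.
\]
Thus $\gamma\ge(1-c_2)m_B/L$. Since $\delta\ge\Vert g\Vert^2/M_B$, the first
condition yields
\[
f(x)-f(x^+)\ge c_1\gamma\delta\ge C\Vert g\Vert^2,
\qquad C=\frac{c_1(1-c_2)m_B}{LM_B}.
\]
The bound $f(x)-f(x^+)\ge C\Vert g\Vert^2$ also holds if $g=0$, since then
$x^+=x$. By induction on $k\ge1$, we get $x_k\in\mathsf{L}$ and
\begin{equation}
f(x_{k-1})-f(x_k)\ge f(x_{k-1})-f(x^q_k)\ge C\Vert\nabla f(x_{k-1})\Vert^2.
\label{eq:decrease}
\end{equation}
The values $f(x_k)$ are nonincreasing and bounded below, so the left side tends
to zero. \qed

\subsection{Proof of Theorem \ref{thm:linear}}
\label{app:linear}

Let $x=x_{k-1}$ and $g=\nabla f(x)$. Since $\nabla f(x^*)=0$, convexity and
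(\ref{eq:secant}) give
\[
f(x)-f^*\le g^T(x-x^*)=g^TG(x,x^*)^{-1}g\le\Vert g\Vert^2/\mu.
\]
Inserting this into (\ref{eq:decrease}) gives
$f(x_k)-f^*\le(1-C\mu)[f(x_{k-1})-f^*]$, and $1-C\mu$ is the number $r$ in
(\ref{eq:rate}). \qed

\subsection{Proof of Theorem \ref{thm:explicit}}
\label{app:explicit}

Let $x,x^-\in\mathsf{L}$ and $G=G(x,x^-)$. The set $\mathsf{L}$ is convex, so
averaging gives $\mu I\preceq G\preceq LI$.

Given $z$, put $z_\pm=(|p|,\pm|q_1|,\ldots,\pm|q_{m-1}|)$, as is customary for
nonnegative matrices, with $|p|$ taken entrywise. Both $(p_i+q_j)^2$ and
$p_i^2+q_j^2$ lie between $(|p_i|-|q_j|)^2$ and $(|p_i|+|q_j|)^2$. Moreover,
$\eta\,z_\pm^THz_\pm=\sum_{i,j}T_{ij}(|p_i|\pm|q_j|)^2$, by (\ref{eq:squares})
for the largest scheme and $q_m=0$. Comparing term by term,
\[
\mu\Vert z\Vert^2\le z_-^THz_-\le z^TH_\Omega z\le z_+^THz_+\le L\Vert z\Vert^2.
\]
Thus $\mu I\preceq A\preceq(L+\tau_{\max})I$, which settles the case $B=A$.

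Otherwise $B=\Phi(A,G,e)$ with $e=s/\Vert s\Vert$. Taking $t=0$ in
(\ref{eq:form}) and applying the Cauchy--Schwarz inequality to the last term
gives $B\preceq A+G\preceq(2L+\tau_{\max})I$. Formula (\ref{eq:form}) also shows
that $\Phi$ is monotone in its first argument. With $\theta=\mu/L\le1$ we have
$A\succeq\theta G$, and so
\[
B\succeq\Phi(\theta G,G,e)
=\theta G+(1-\theta)\frac{Gee^TG}{e^TGe}
\succeq\theta G\succeq\frac{\mu^2}{L}I.
\]
Substituting these bounds into (\ref{eq:rate}) gives the stated $r$. \qed

\end{document}
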